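\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Hn}{\mathrm{H}_n(q^2)}
\newcommand{\cC}{\mathscr{C}}
\newcommand{\cA}{\mathscr{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

\begin{document}

\title{Perfect pairs and diameter perfect codes\\ in the Hermitian rank metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-trivial perfect Hermitian rank-metric codes are known not to exist. We extend this from balls to arbitrary sets, and from minimum distance to arbitrary sets of distances. For every $n\geq2$ and every prime power $q$, if two sets of $n\times n$ Hermitian matrices over $\mathbb{F}_{q^2}$ have at least two elements each and have no non-zero rank distance in common, then the product of their sizes is less than $q^{n^2}$. In other words, the Hermitian forms scheme is separating. In particular, no code of minimum distance $d\geq 2$, linear or not, is diameter perfect. We also show that a code of minimum distance $d$ has external distance at least $d-1$, and we characterize equality when $d$ is odd.
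\end{abstract}

\section{Introduction}\label{sec:1}

Codes in the rank metric go back to Delsarte \cite{Del78}. For codes made of Hermitian matrices, the basic bounds and constructions are due to Schmidt \cite{Sch}. Mushrraf \cite[Theorem 3.5]{Mus} compared one of these bounds with the size of a ball and deduced that no non-trivial linear Hermitian code is perfect. For arbitrary subsets, the same conclusion is contained in the earlier work of Chihara \cite{Chi} on the classical association schemes, which rests on Lloyd's theorem.

The sphere-packing bound is a special case of two more general inequalities of Delsarte \cite{Del73}. In the code--anticode bound, the ball is replaced by any set whose diameter is smaller than the minimum distance of the code. Martin and Zhu \cite{MZ} used this bound to exclude perfect codes in the Grassmann and bilinear forms graphs, and Ahlswede, Aydinian and Khachatrian \cite{AAK} called the codes attaining it \emph{diameter perfect}. The absence of perfect codes does not rule these out: among unrestricted matrices, every maximum rank distance code is diameter perfect, see \cite[Section 4]{GR}.

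The clique--coclique bound goes further and applies to any two sets with no distance in common. A scheme in which it is attained only trivially is called \emph{separating} \cite{ABC}. This notion comes from the theory of synchronizing permutation groups \cite{ACS,Cam}. Deciding it requires control of every set of distances, and in the Johnson schemes it involves the existence of Steiner systems \cite{ABC}. Here we decide it for all Hermitian forms schemes.

\begin{definition}
Let $n\geq 2$ and let $q$ be a power of a prime $p$. We write $\Hn$ for the set of the $q^{n^2}$ matrices in $\mathbb{F}_{q^2}^{n\times n}$ that equal their conjugate transpose. A \textbf{code} is any non-empty subset $\cC\subseteq\Hn$. Its \textbf{distance set} is
\[\Delta(\cC)=\{\rk(X-Y)\colon X,Y\in\cC,\ X\neq Y\}.\]
If $|\cC|\geq2$, its \textbf{minimum distance} is the least element of $\Delta(\cC)$.
\end{definition}

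No linearity is assumed anywhere. Our main result, Theorem \ref{thm:main}, states that any two codes $\cC,\cA\subseteq\Hn$ with at least two elements each satisfy
\[\Delta(\cC)\cap\Delta(\cA)=\emptyset\quad\Longrightarrow\quad|\cC|\,|\cA|<q^{n^2}.\]
When $\cA$ is a ball, this is the non-existence of perfect codes. When $\Delta(\cA)$ lies below $\Delta(\cC)$, it is the non-existence of diameter perfect codes. To our knowledge, neither this last case nor the general statement was known for all $n$ and $q$.

The proof uses divisibility by $p$ in place of upper bounds on the two sizes. We first show that all minors of the eigenmatrix of the scheme are non-zero. This step is modelled on Chebotarev's theorem and on the uncertainty principle that Tao \cite{Tao} derived from it. It follows that, if $|\cC||\cA|=q^{n^2}$, then both codes are extremal for an uncertainty inequality, and one of them contains two matrices at distance one. The main step is to puncture that code along the difference of these matrices and reach a contradiction.

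Section \ref{sec:2} contains the uncertainty inequality and the divisibility properties of its extremal codes. The main theorem is proved in Section \ref{sec:3}. Section \ref{sec:4} treats the external distance and uniformly packed codes.

\section{Bounds on distance distributions}\label{sec:2}

Put $b=-q$, and let $\gb{i}{j}=\prod_{l=1}^{j}(b^{i-l+1}-1)/(b^l-1)$. Fix a non-trivial additive character $\chi$ of $\mathbb{F}_q$ and write $\langle B,X\rangle=\chi(\operatorname{tr}(BX))$ for $B,X\in\Hn$. If $\rk X=k$, the sum
\[Q_r(k)=\sum_{\rk B=r}\langle B,X\rangle\]
depends only on $r$ and $k$. The sphere of radius $r$ has size $S_r=Q_r(0)$. We write $Q'_r(k)$ for the corresponding numbers in $\mathrm{H}_{n-1}(q^2)$.

\begin{theorem}[{\cite[(4), (5) and Lemma 7]{Sch}}]
For $0\leq j,k,r\leq n$ we have
\begin{gather}
Q_r(k)=(-1)^r\sum_{i=0}^{r}\gb{n-i}{n-r}\gb{n-k}{i}b^{\binom{r-i}{2}+ni},\label{eq:Q}\\
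\sum_{i=0}^{j}\gb{n-i}{n-j}Q_i(r)=(-b^n)^j\gb{n-r}{j}.\label{eq:mom}
\end{gather}
If $r\geq1$ and $k\leq n-1$, then
\begin{equation}\label{eq:rec}
Q_r(k+1)-Q_r(k)=b^{2n-k-1}Q'_{r-1}(k).
\end{equation}
\end{theorem}

For a code $\cC$, let $\widehat{\cC}(B)=\sum_{Y\in\cC}\langle B,Y\rangle$. The inner and dual distributions of $\cC$ are
\[w_k=\frac{|\{(X,Y)\in\cC^2\colon\rk(X-Y)=k\}|}{|\cC|},\qquad
w_r^*=\sum_{k=0}^n w_kQ_r(k)=\frac1{|\cC|}\sum_{\rk B=r}|\widehat{\cC}(B)|^2.\]
Let $Z(\cC)=\{r\in\{1,\dots,n\}\colon w^*_r=0\}$. The \textbf{degree} of $\cC$ is $s(\cC)=|\Delta(\cC)|$, and its \textbf{external distance} is $s^*(\cC)=n-|Z(\cC)|$. By Fourier inversion, $s^*(\cC)=0$ if and only if $\cC=\Hn$.

Let $\pi\colon\Hn\to\mathrm{H}_{n-1}(q^2)$ delete the last row and column. For $r\in Z(\cC)$ and $P\in\Hn$, summing $\langle B,-P\rangle\widehat{\cC}(B)=0$ over all $B$ of rank $r$ gives
\begin{equation}\label{eq:zero}
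\sum_{Y\in\cC}Q_r(\rk(Y-P))=0.
\end{equation}
If also $r\leq n-1$, summing only over those $B$ whose last row and column vanish gives
\begin{equation}\label{eq:zero'}
\sum_{Y\in\cC}Q'_r(\rk\pi(Y-P))=0.
\end{equation}

We study these equations over the local ring $\cO$ of rational numbers with denominator prime to $p$. All congruences are taken in $\cO$ or $\cO[x]$, and $v$ is the $p$-adic valuation normalized by $v(q)=1$. Put
\[x_k=b^{n-k},\qquad g_j(u)=\prod_{l=0}^{j-1}(u-x_l),\qquad h_j(x)=\prod_{l=0}^{j-1}(x-b^l).\]
Note that $v(x_k-x_l)=n-l$ whenever $k<l$.

\begin{lemma}\label{lem:kernel}
There are units $\varepsilon_0,\dots,\varepsilon_n$ of $\cO$ and non-zero rational numbers $e_0,\dots,e_n$ such that
\[K(u,x)=\sum_{j=0}^n\varepsilon_jb^jg_j(u)h_j(x)\]
satisfies $Q_r(k)=e_rK(x_r,x_k)$ for $0\leq r,k\leq n$. Moreover, $K(x_0,x)=1$ and $K\in\cO[u,bx]$.
\end{lemma}

\begin{proof}
For $j\leq r$ we have
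\[\gb{n-j}{n-r}=\gb{n}{r}\gb{r}{j}\Big/\gb{n}{j},\qquad\gb{i}{j}=\frac{h_j(b^i)}{h_j(b^j)},\]
and
\[h_j(b^j)=b^{\binom j2}\prod_{i=1}^j(b^i-1),\qquad h_j(b^r)=(-1)^jb^{j(r-n)+\binom j2}g_j(x_r).\]
After substitution in \eqref{eq:Q}, the exponent of $b$ in the term of index $j$ is
\[\binom{r-j}2+nj+j(r-n)-\binom j2=\binom r2+j.\]
Since $g_j(x_r)=0$ for $j>r$, the formula holds with
\[e_r=(-1)^r\gb nr b^{\binom r2},\qquad\varepsilon_j=(-1)^j\gb nj^{-1}\prod_{i=1}^j(b^i-1)^{-2}.\]
The last two claims follow from $\varepsilon_0=1$ and $b^jh_j(x)=\prod_{l<j}(bx-b^{l+1})$.
\end{proof}

We call an $\cO$-submodule of $\cO[x]$ \textbf{triangular of order $m$} if it is spanned by polynomials $f_0,\dots,f_{m-1}$ such that $f_i$ is congruent modulo $b$ to a monic polynomial of degree $i$. The degree of $f_i$ itself may be larger. Such modules can be used for interpolation.

\begin{lemma}\label{lem:interp}
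Let $\Lambda$ be triangular of order $m\geq1$, and let $z_1,\dots,z_m\in\cO$.
\begin{itemize}
\item[(a)] Every $F\in\cO[x]$ can be written as $f+U\prod_{i=1}^m(x-z_i)$ with $f\in\Lambda$ and $U\in\cO[x]$.
\item[(b)] For some $U\in\cO[x]$, the module $\Lambda$ contains $\bigl(1+b(x-z_1)U(x)\bigr)\prod_{i=2}^m(x-z_i)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Pi=\prod_{i=1}^m(x-z_i)$. The coefficient matrix of the remainders of $f_0,\dots,f_{m-1}$ on division by $\Pi$ is unitriangular modulo $b$, so it is invertible over $\cO$. This proves (a). Now apply (a) to $F=\prod_{i\geq2}(x-z_i)$, say $F=f+U_0\Pi$. Modulo $b$, the polynomial $F-f$ has degree less than $m$, while $\Pi$ is monic of degree $m$. Hence $U_0\in b\,\cO[x]$, and $f=(1-(x-z_1)U_0)F$ has the form required in (b).
\end{proof}

\begin{lemma}\label{lem:module}
Let $R\subseteq\{0,\dots,n\}$ have $m\geq1$ elements. There is a triangular module $\Lambda_R$ of order $m$, contained in the rational span of the polynomials $K(x_r,x)$ with $r\in R$, such that the following hold.
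\begin{itemize}
\item[(a)] Every element of $\cO[bx]$ is congruent modulo $b^m$ to an element of $\Lambda_R$.
\item[(b)] If $0\in R$, every element of $\Lambda_R$ can be written as $\sum_{r\in R}c_rK(x_r,x)$ with
\[v(c_0)\geq-\sum_{r\in R\setminus\{0\}}(n-r+1).\]
\end{itemize}
\end{lemma}

\begin{proof}
For $g\in\mathbb{Q}[u]$, write the remainder of $g$ on division by $\prod_{r\in R}(u-x_r)$ as $\sum_{i<m}L_i(g)g_i$. Each $L_i$ maps $\cO[u]$ into $\cO$, and $L_i(g_j)=\delta_{ij}$ for $j<m$. By Lagrange interpolation, $L_i(g)=\sum_{r\in R}c_{i,r}\,g(x_r)$ for some rational numbers $c_{i,r}$. For $0\leq i<m$, put
\[f_i=\frac{1}{\varepsilon_ib^i}\sum_{r\in R}c_{i,r}K(x_r,x)=h_i+\sum_{j=m}^n\frac{\varepsilon_j}{\varepsilon_i}b^{j-i}L_i(g_j)h_j.\]
Then $f_i\equiv h_i\pmod{b^{m-i}}$, so these polynomials span a triangular module $\Lambda_R$.

An element of $\cO[bx]$ has the form $\sum_j\gamma_jh_j$ with $\gamma_j\in b^j\cO$. It is therefore congruent to $\sum_{i<m}\gamma_if_i$ modulo $b^m$, which proves (a). For (b), apply $L_i$ to $\prod_{r\in R\setminus\{0\}}(u-x_r)$. This gives $v(c_{i,0})\geq-\sum_{r\in R\setminus\{0\}}(n-r)$, and division by $b^i$ lowers the valuation by at most $m-1$.
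\end{proof}

We can now prove the uncertainty inequality.

\begin{proposition}\label{prop:minors}
Every square submatrix of $(Q_r(k))_{0\leq r,k\leq n}$ is non-singular. Consequently, every code $\cC\subseteq\Hn$ satisfies $|Z(\cC)|\leq|\Delta(\cC)|$, that is,
\[s(\cC)+s^*(\cC)\geq n.\]
\end{proposition}

\begin{proof}
Let $R,I\subseteq\{0,\dots,n\}$ both have size $m$. By Lemma \ref{lem:interp}(a), the vectors $(f(x_k))_{k\in I}$ with $f\in\Lambda_R$ include all those with $f\in\cO[x]$, so they span $\mathbb{Q}^m$. They are linear combinations of the $m$ vectors $(Q_r(k))_{k\in I}$ with $r\in R$, which are therefore independent.

The inner distribution of $\cC$ has exactly $|\Delta(\cC)|+1$ non-zero entries. By the first part, at most $|\Delta(\cC)|$ of the sums $\sum_kw_kQ_r(k)$ can vanish.
\end{proof}

Lemmas \ref{lem:kernel} and \ref{lem:module} and Proposition \ref{prop:minors} also hold for matrices of order one, so they may be applied to $Q'$. Call $\cC$ \textbf{extremal} if $s(\cC)+s^*(\cC)=n$. The distances in an extremal code, and those in its image under $\pi$, satisfy strong divisibility conditions.

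\begin{proposition}\label{prop:div}
Let $\cC$ be an extremal code with $0\in\cC$ and $m=s(\cC)\geq1$. Put $\sigma=m+\sum_{l\in\Delta(\cC)}(n-l)$, and for $F\in\cO[x]$ let
\[\alpha(F)=\sum_{Y\in\cC}F(b^{n+1-\rk Y}),\qquad\alpha'(F)=\sum_{Y\in\cC}F(b^{n-1-\rk\pi(Y)}).\]
\begin{itemize}
\item[(a)] We have $v(\alpha(F))\geq\sigma$ for all $F\in\cO[x]$.
\item[(b)] There is a triangular module $\Lambda'$ of order $m$ such that $v(\alpha'(F))\geq\sigma$ for all $F\in\Lambda'$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $Z=Z(\cC)$, so that $|Z|=m$, and let $\Pi=\prod_{l\in\Delta(\cC)}(x-x_l)$. By \eqref{eq:zero},
\begin{equation}\label{eq:kill}
\sum_{Y\in\cC}f(x_{\rk Y})=0\qquad\text{for all }f\in\Lambda_Z.
\end{equation}
Lemmas \ref{lem:module}(a) and \ref{lem:interp}(a) give $F(bx)=f+b^mU\Pi$ with $f\in\Lambda_Z$ and $U\in\cO[x]$. Every non-zero $Y\in\cC$ has $\Pi(x_{\rk Y})=0$. So $\alpha(F)=b^mU(x_0)\Pi(x_0)$, which proves (a).

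Since $K\in\cO[u,bx]$, part (a) shows that $\Phi(u)=\sum_{Y\in\cC}K(u,x_{\rk Y})$ lies in $b^\sigma\cO[u]$. By \eqref{eq:zero}, $b^{-\sigma}\Phi$ is divisible in $\cO[u]$ by the monic polynomial $\prod_{r\in Z}(u-x_r)$. As $\Phi(x_0)=|\cC|$, we obtain
\begin{equation}\label{eq:size}
v(|\cC|)\geq\sigma+\sum_{r\in Z}(n-r).
\end{equation}
Let $R$ be obtained from $Z$ by replacing its largest element by $0$. Then $R\subseteq\{0,\dots,n-1\}$, and we take for $\Lambda'$ the module $\Lambda_R$ for matrices of order $n-1$. Expand $F\in\Lambda'$ as in Lemma \ref{lem:module}(b), with $n-1$ in place of $n$. By \eqref{eq:zero'}, only the constant term $r=0$ contributes to $\alpha'(F)$. Thus $\alpha'(F)=c_0|\cC|$ with $v(c_0)\geq-\sum_{r\in R\setminus\{0\}}(n-r)$, and (b) follows from \eqref{eq:size}.
\end{proof}

\section{Perfect pairs}\label{sec:3}

We begin with Delsarte's bound \cite[Theorem 3.9]{Del73}. We recall its proof because the case of equality is needed.

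\begin{theorem}[Clique--coclique bound]\label{thm:cc}
Let $\cC,\cA\subseteq\Hn$ be codes with $\Delta(\cC)\cap\Delta(\cA)=\emptyset$. Then $|\cC||\cA|\leq q^{n^2}$, with equality if and only if $Z(\cC)\cup Z(\cA)=\{1,\dots,n\}$.
\end{theorem}

\begin{proof}
Since $Q_k(r)/S_k=Q_r(k)/S_r$, the Fourier transform of $X\mapsto w_{\rk X}/S_{\rk X}$ is $B\mapsto w^*_{\rk B}/S_{\rk B}$. Parseval's identity gives
\[\sum_{r=0}^n\frac{w_r^*(\cC)w_r^*(\cA)}{S_r}=q^{n^2}\sum_{k=0}^n\frac{w_k(\cC)w_k(\cA)}{S_k}=q^{n^2}.\]
The terms on the left are non-negative, and the one with $r=0$ equals $|\cC||\cA|$.
\end{proof}

\begin{definition}
Two codes $\cC,\cA\subseteq\Hn$ form a \textbf{perfect pair} if $\Delta(\cC)\cap\Delta(\cA)=\emptyset$ and $|\cC||\cA|=q^{n^2}$. The pair is \textbf{trivial} if one code is a single matrix and the other is $\Hn$.
\end{definition}

Our aim is to show that $\Hn$ is the only extremal code of minimum distance one. For the next three lemmas, suppose that
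\begin{center}
$\cC\neq\Hn$ is extremal and $1\in\Delta(\cC)$.
\end{center}
Write $\Delta=\Delta(\cC)$, $Z=Z(\cC)$ and $m=|\Delta|=|Z|$. Let $D$ be the largest integer with $\{1,\dots,D\}\subseteq\Delta$. Since $s^*(\cC)\geq1$, we have
\[1\leq D\leq m\leq n-1.\]
The maps $X\mapsto TXT^*+P$, with $T$ invertible and $P$ Hermitian, preserve $\Delta$ and $Z$. So we may assume that $\cC$ contains $0$ and $E=\operatorname{diag}(0,\dots,0,1)$. We use $\sigma$, $\alpha$, $\alpha'$ and $\Lambda'$ from Proposition \ref{prop:div}, and we put
\[y_k=b^{n-1-k},\qquad a_k=|\{Y\in\cC\colon\rk Y=k\}|,\qquad a'_k=|\{Y\in\cC\colon\rk\pi(Y)=k\}|.\]

Consider a matrix
\[Y=\begin{pmatrix}\pi(Y)&\eta\\ \eta^*&\xi\end{pmatrix}\in\Hn,\qquad\rk\pi(Y)=k.\]
We say that $Y$ has \emph{type I} if $\eta=\pi(Y)z$ for some vector $z$. In that case $\rk(Y-\lambda E)=k$ for $\lambda=\xi-z^*\pi(Y)z$, and $\rk(Y-\lambda E)=k+1$ for the other $\lambda\in\mathbb{F}_q$. Otherwise $Y$ has \emph{type II}, and $\rk(Y-\lambda E)=k+2$ for all $\lambda\in\mathbb{F}_q$.

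Let $G_k(\lambda)$ count the $Y\in\cC$ of type I with $\rk\pi(Y)=\rk(Y-\lambda E)=k$, and put $G_k=G_k(0)$. Let $J_k$ count the $Y\in\cC$ of type II with $\rk\pi(Y)=k$. These numbers are zero for $k<0$.

\begin{lemma}\label{lem:line}
We have $G_0=1$, and $G_k=0$ unless $k$ belongs to
\[N=\{k\in\Delta\cup\{0\}\colon k+1\in\Delta\}.\]
Furthermore,
\begin{equation}\label{eq:aa}
a_k=G_k+(q-1)G_{k-1}+J_{k-2},\qquad a'_k=qG_k+J_k,
\end{equation}
and
\begin{equation}\label{eq:G1}
G_1\equiv\frac{b^D-b^2}{1-b}\pmod{b^{D+1}}.
\end{equation}
In particular, $D\geq2$.
\end{lemma}

\begin{proof}
For each $\lambda$, one of the codewords $0$ and $E$ differs from $\lambda E$. So $G_k(\lambda)\neq0$ implies $k+1\in\Delta$. Subtract the equations \eqref{eq:zero} for $P=\lambda E$ and for $P=0$, and use \eqref{eq:rec}. We get
\[\sum_{k\colon k+1\in\Delta}\bigl(G_k(\lambda)-G_k\bigr)b^{2n-k-1}Q'_{r-1}(k)=0\qquad(r\in Z).\]
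These are $m$ equations in $m$ unknowns. Proposition \ref{prop:minors}, applied to $Q'$, gives $G_k(\lambda)=G_k$ for all $k$ and $\lambda$, and \eqref{eq:aa} follows. The codewords counted by $G_k$ have rank $k$, so $G_0=1$ and $G_k=0$ for $k\notin N$.

Apply Lemma \ref{lem:interp}(b) to $\Lambda_Z$ and the points $x_l$ with $l\in\Delta$, taking $z_1=x_1$. With $\Pi_1=\prod_{l\in\Delta\setminus\{1\}}(x-x_l)$, equation \eqref{eq:kill} becomes
\[\bigl(1+b(x_0-x_1)U(x_0)\bigr)\Pi_1(x_0)+a_1\Pi_1(x_1)=0.\]
Here $v(b(x_0-x_1))=n\geq D+1$. Therefore
\[a_1\equiv-\prod_{l\in\Delta\setminus\{1\}}\frac{1-b^l}{1-b^{l-1}}\equiv-\frac{1-b^D}{1-b}\pmod{b^{D+1}},\]
because the factors with $l\leq D$ telescope and all other factors have $l\geq D+2$. Since $G_1=a_1-(q-1)=a_1+1+b$, we obtain \eqref{eq:G1}. If $D=1$, then $1\notin N$, and \eqref{eq:G1} reads $0\equiv b\pmod{b^2}$, which is false.
\end{proof}

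We first exclude the case in which $\Delta$ is an interval.

\begin{lemma}\label{lem:interval}
The case $m=D$ cannot occur.
\end{lemma}

\begin{proof}
Suppose that $\Delta=\{1,\dots,D\}$. By \eqref{eq:aa}, $a'_k=0$ for $k\geq D$. By Lemma \ref{lem:interp}(a), some $F\in\Lambda'$ agrees with $\prod_{k=1}^{D-1}(x-y_k)$ at the $D$ points $y_0,\dots,y_{D-1}$. Then $\alpha'(F)=a_0'\prod_{k=1}^{D-1}(y_0-y_k)$, and Proposition \ref{prop:div}(b) gives
\[v(a_0')\geq\sigma-\sum_{k=1}^{D-1}(n-1-k)=n+D-1.\]
Since $a'_0$ is a positive integer, $a'_0\geq q^{n+D-1}$.

Next, $a'_{D-1}\neq0$. Otherwise the non-zero vector $(a'_0,\dots,a'_{D-2})$ would satisfy at least $D-1$ of the equations \eqref{eq:zero'}, contrary to Proposition \ref{prop:minors}. Fix $Y\in\cC$ with $\rk\pi(Y)=D-1$. If $X\in\cC$ and $\pi(X)=0$, then $\pi(Y-X)=\pi(Y)$ and $\rk(Y-X)\leq D$, so $Y-X$ has type I. There are only $q^{2(D-1)}\cdot q$ matrices of type I with image $\pi(Y)$. Hence $a'_0\leq q^{2D-1}$. The two bounds on $a'_0$ give $n\leq D$, a contradiction.
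\end{proof}

When $\Delta$ has a gap, we compute $G_1$ in a second way.

\begin{lemma}\label{lem:gap}
The case $m\geq D+1$ cannot occur.
\end{lemma}

\begin{proof}
Suppose that $m\geq D+1$. The map $k\mapsto k+1$ sends $N$ into $\Delta$ and misses the least element of $\Delta$ that exceeds $D$. Hence $|N|\leq m-1$. Also, $N$ consists of $0,1,\dots,D-1$ and possibly some integers $k\geq D+2$. In particular, $0,1\in N$.

Define an $\cO$-linear operator by
\[\nabla F(x)=b^{-1}\bigl(F(b^2x)-(1+b)F(bx)+bF(x)\bigr).\]
By \eqref{eq:aa},
\begin{align*}
\alpha(F)&=\sum_kG_k\bigl(F(b^2y_k)+(q-1)F(by_k)\bigr)+\sum_kJ_kF(y_k),\\
\alpha'(F)&=\sum_kqG_kF(y_k)+\sum_kJ_kF(y_k).
\end{align*}
The numbers $J_k$ cancel in the difference, and Proposition \ref{prop:div} gives
\begin{equation}\label{eq:nabla}
\sum_{k\in N}G_k\,\nabla F(y_k)=\frac{\alpha(F)-\alpha'(F)}{b}\in b^{\sigma-1}\cO\qquad\text{for all }F\in\Lambda'.
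\end{equation}

We have $\nabla x^j=(b^j-1)(b^{j-1}-1)x^j$. So $\nabla$ kills $1$ and $x$, and $\nabla x^j\equiv x^j\pmod b$ for $j\geq2$. Let $f_0,\dots,f_{m-1}$ span $\Lambda'$ as in the definition of a triangular module. Since $|N|\leq m-1$, we may form the polynomials $x^{-2}\nabla f_i$ for $2\leq i\leq|N|$. They span a triangular module of order $|N|-1$. Apply Lemma \ref{lem:interp}(b) to this module and the points $y_k$ with $k\in N\setminus\{0\}$, taking $z_1=y_1$. We obtain $F\in\Lambda'$ and $U\in\cO[x]$ with
\[\nabla F=x^2\bigl(1+b(x-y_1)U(x)\bigr)\Theta(x),\qquad\Theta(x)=\prod_{k\in N,\ k\geq2}(x-y_k).\]
For this $F$, relation \eqref{eq:nabla} becomes
\begin{equation}\label{eq:two}
y_0^2\bigl(1+b(y_0-y_1)U(y_0)\bigr)\Theta(y_0)+G_1y_1^2\Theta(y_1)\in b^{\sigma-1}\cO.
\end{equation}
Since $1,2\in\Delta$, the coefficient of $G_1$ has valuation
\[2(n-2)+\sum_{k\in N,\ k\geq2}(n-1-k)\leq2(n-2)+\sum_{l\in\Delta,\ l\geq3}(n-l)=\sigma-m-1.\]
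Dividing \eqref{eq:two} by this coefficient, we find
\[G_1\equiv-b^2\bigl(1+b(y_0-y_1)U(y_0)\bigr)\prod_{k\in N,\ k\geq2}\frac{1-b^k}{1-b^{k-1}}\pmod{b^m}.\]
Now reduce modulo $b^{D+1}$, using $m\geq D+1$ and $v(b(y_0-y_1))=n-1\geq D$. The factors with $k\leq D-1$ telescope, and those with $k\geq D+2$ are congruent to $1$. Thus
\[G_1\equiv-b^2\,\frac{1-b^{D-1}}{1-b}\equiv\frac{-b^2}{1-b}\pmod{b^{D+1}}.\]
Comparison with \eqref{eq:G1} gives $b^D\equiv0\pmod{b^{D+1}}$, a contradiction.
\end{proof}

Lemmas \ref{lem:interval} and \ref{lem:gap} cover all cases, so we have proved the following.

\begin{proposition}\label{prop:strict}
If $\cC\neq\Hn$ is a code of minimum distance one, then $s(\cC)+s^*(\cC)\geq n+1$.
\end{proposition}

The main theorem now follows.

\begin{theorem}\label{thm:main}
For every $n\geq2$ and every prime power $q$, all perfect pairs in $\Hn$ are trivial. That is, if $\cC,\cA\subseteq\Hn$ have at least two elements each and $\Delta(\cC)\cap\Delta(\cA)=\emptyset$, then
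\[|\cC|\,|\cA|<q^{n^2}.\]
\end{theorem}

\begin{proof}
Let $\cC,\cA$ be a perfect pair. By Theorem \ref{thm:cc} and Proposition \ref{prop:minors},
\[n\leq|Z(\cC)|+|Z(\cA)|\leq|\Delta(\cC)|+|\Delta(\cA)|\leq n.\]
Hence both codes are extremal and $\Delta(\cC)\cup\Delta(\cA)=\{1,\dots,n\}$. One of the two codes therefore has minimum distance one. By Proposition \ref{prop:strict} it is $\Hn$, and then the other has a single element.
\end{proof}

\begin{corollary}\label{cor:diam}
Let $\cC\subseteq\Hn$ have at least two elements and minimum distance $d\geq2$. Then $|\cC||\cA|<q^{n^2}$ for every $\cA\subseteq\Hn$ of diameter at most $d-1$. Hence $\cC$ is not diameter perfect, and in particular it is not perfect.
\end{corollary}

\begin{proof}
If $|\cA|\leq1$, use $\cC\neq\Hn$. Otherwise apply Theorem \ref{thm:main}. For the last claim, take for $\cA$ a ball of radius $\lfloor\frac{d-1}2\rfloor$.
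\end{proof}

\begin{corollary}
Let $I$ be a non-empty proper subset of $\{1,\dots,n\}$, and join $X,Y\in\Hn$ when $\rk(X-Y)\in I$. The product of the clique number and the independence number of this graph is less than $q^{n^2}$, and its chromatic number exceeds its clique number. Thus the Hermitian forms scheme is separating and synchronizing, and so is the group of all maps $X\mapsto TXT^*+P$ with $T\in\mathrm{GL}_n(q^2)$ and $P\in\Hn$.
\end{corollary}

\begin{proof}
A largest clique and a largest independent set have at least two elements each, and their distance sets are disjoint. So Theorem \ref{thm:main} applies. The chromatic number is at least $q^{n^2}$ divided by the independence number. Finally, the orbits of the group on pairs are the rank relations, so these graphs are all the non-trivial graphs that it preserves. The last claim is then the characterization recalled in \cite[Sections 1 and 2]{ABC}.
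\end{proof}

\section{External distance}\label{sec:4}

The external distance gives another measure of how far a code is from being perfect. Let $\cC$ have minimum distance $d$, and put $t=\lfloor\frac{d-1}2\rfloor$. In every metric association scheme $s^*(\cC)\geq t$, with equality exactly for perfect codes \cite{Del73}. In analogy with the Hamming metric \cite{GvT}, we call $\cC$ \textbf{uniformly packed} if $s^*(\cC)=t+1$. For Hermitian matrices, the general bound can be doubled.

\begin{proposition}\label{prop:ext}
Let $\cC\subseteq\Hn$ have at least two elements and minimum distance $d$, and let $t=\lfloor\frac{d-1}2\rfloor$.
\begin{itemize}
\item[(a)] We have $s^*(\cC)\geq d-1$.
\item[(b)] We have $w^*_r>0$ for $n-2t<r\leq n$.
\item[(c)] If $d$ is odd, then $s^*(\cC)=d-1$ if and only if $|\cC|=q^{n(n-d+1)}$.
\end{itemize}
\end{proposition}

\begin{proof}
Part (a) follows from Proposition \ref{prop:minors}, since $s(\cC)\leq n-d+1$.

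For (b) we use test polynomials, as in the classical Chebyshev--Markov--Stieltjes inequalities. Put $M(F)=q^{-n^2}\sum_{i=0}^nw^*_{n-i}F(b^i)$ and $\mu_j=M(h_j)$. Multiply \eqref{eq:mom} by $w_r^*$ and sum over $r$. Since $\sum_rw_r^*Q_i(r)=q^{n^2}w_i$ and $w_1=\dots=w_{d-1}=0$, we get
\[\mu_j=(-1)^j\prod_{l=0}^{j-1}(1-b^{l-n})\qquad(0\leq j\leq d-1).\]
Fix $c$ with $0\leq c<2t$. It suffices to find $F$ with $M(F)<0$ and $F(b^i)\geq0$ for all integers $i\geq0$ other than $c$, because this forces $w^*_{n-c}>0$.

If $c$ is odd, take $F=h_c(x)(x-b^{c+2})=h_{c+1}+(b^c-b^{c+2})h_c$. Then $\mu_c<0$ and
\[M(F)=\mu_c\bigl(q^c(q^2-1)-1+b^{c-n}\bigr)<0.\]
If $c$ is even, then $c+2\leq2t\leq n-1$, and we take
\[F=h_c(x)(x-b^{c+1})(x-b^{c+2})=h_{c+2}+(b^c-b^{c+2})\bigl(h_{c+1}+(b^c-b^{c+1})h_c\bigr).\]
Then $\mu_c>0$ and
\[\frac{M(F)}{\mu_c}=(1-b^{c-n})(1-b^{c+1-n})-q^c(q^2-1)\bigl(q^c(q+1)-1+b^{c-n}\bigr)<2-3\cdot\frac{15}{8}<0.\]
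In both cases $F$ is monic of even degree, with all roots of absolute value at most $q^{c+2}$. So $F(b^i)>0$ for $i>c+2$. Also $F(b^i)=0$ for $i<c$ and for $i=c+2$. Finally, $F(b^{c+1})=0$ if $c$ is even, and $F(b^{c+1})>0$ if $c$ is odd, since $b^{c+1}$ then exceeds every root. This proves (b).

If $d=2t+1$, part (b) shows that $s^*(\cC)=d-1$ if and only if $w^*_1=\dots=w^*_{n-d+1}=0$. By \cite[Theorem 1]{Sch}, a code of odd minimum distance $d$ has at most $q^{n(n-d+1)}$ elements, with equality exactly under this condition. This proves (c).
\end{proof}

Codes of size $q^{n(n-d+1)}$ exist for every odd $d\leq n$ by \cite[Theorems 4 and 5]{Sch}. Hence the bound in (a) is sharp for all such $d$.

\begin{corollary}
A code $\cC\subseteq\Hn$ with at least two elements and minimum distance $d\geq3$ is uniformly packed if and only if $d=3$ and $|\cC|=q^{n(n-2)}$.
\end{corollary}

\begin{proof}
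If $s^*(\cC)=t+1$, then $2t\leq d-1\leq t+1$, so $t=1$ and $d=3$. For $d=3$ the claim is Proposition \ref{prop:ext}(c).
\end{proof}

\section{Conclusion}\label{sec:5}

Theorem \ref{thm:main} shows that the clique--coclique bound in $\Hn$ is attained only trivially, whatever the order, the field and the sets of distances. The non-existence of perfect codes \cite{Chi,Mus} is the case in which one of the two sets is a ball. Corollary \ref{cor:diam} marks a difference from unrestricted matrices, where diameter perfect codes exist for every minimum distance. Our argument is arithmetic and does not estimate how far below $q^{n^2}$ the product $|\cC||\cA|$ must lie. We leave this question open, together with the classification of the extremal codes of minimum distance at least two.

\begin{thebibliography}{99}

\bibitem{AAK} R.~Ahlswede, H.~K.~Aydinian and L.~H.~Khachatrian. On perfect codes and related concepts. \emph{Des. Codes Cryptogr.}, 22:221--237, 2001.

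\bibitem{ABC} M.~Aljohani, J.~Bamberg and P.~J.~Cameron. Synchronization and separation in the Johnson schemes. arXiv:1706.01365, 2017.

\bibitem{ACS} J.~Ara\'ujo, P.~J.~Cameron and B.~Steinberg. Between primitive and 2-transitive: synchronization and its friends. arXiv:1511.03184, 2015.

\bibitem{Cam} P.~J.~Cameron. Synchronizing groups and weakly perfect graphs: a survey. arXiv:2609.12811, 2026.

\bibitem{Chi} L.~Chihara. On the zeros of the Askey--Wilson polynomials, with applications to coding theory. \emph{SIAM J. Math. Anal.}, 18:191--207, 1987.

\bibitem{Del73} P.~Delsarte. An algebraic approach to the association schemes of coding theory. \emph{Philips Res. Rep. Suppl.}, 10, 1973.

\bibitem{Del78} P.~Delsarte. Bilinear forms over a finite field, with applications to coding theory. \emph{J. Combin. Theory Ser. A}, 25:226--241, 1978.

\bibitem{GvT} J.-M.~Goethals and H.~C.~A.~van Tilborg. Uniformly packed codes. \emph{Philips Res. Rep.}, 30:9--36, 1975.

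\bibitem{GR} E.~Gorla and A.~Ravagnani. Codes endowed with the rank metric. arXiv:1710.02067, 2017.

\bibitem{MZ} W.~J.~Martin and X.~J.~Zhu. Anticodes for the Grassmann and bilinear forms graphs. \emph{Des. Codes Cryptogr.}, 6:73--79, 1995.

\bibitem{Mus} U.~Mushrraf. Perfect Hermitian rank-metric codes. arXiv:2409.16753, 2024.

\bibitem{Sch} K.-U.~Schmidt. Hermitian rank distance codes. \emph{Des. Codes Cryptogr.}, 86:1469--1481, 2018. Numbering as in arXiv:1702.02793.

\bibitem{Tao} T.~Tao. An uncertainty principle for cyclic groups of prime order. \emph{Math. Res. Lett.}, 12:121--127, 2005.

\end{thebibliography}

\end{document}
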